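# Set-Membership NLMS Updates Are Eventually Records: A Dimension-Free ln n Law for Convex Model Spaces with a Slack Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The set-membership NLMS (SM-NLMS) algorithm changes its estimate only when the error exceeds a specified bound. Its step sizes are known to vanish, but this does not say how often it updates. We determine the asymptotic law of the update instants for real or complex data. Suppose that the data are i.i.d. linear images of a source whose density is bounded above and below on a balanced convex body. Suppose also that the error bound exceeds the smallest attainable one and that the initial estimate is infeasible. Then, with finitely many exceptions, the updates occur exactly at the record times of an i.i.d. sequence. Their number in $n$ samples is asymptotically normal with mean and variance $\ln n$, whatever the filter length, input correlation or noise level. The feasibility set may have corners, but the estimate almost surely does not converge to one. The count obeys the same law for tapped delay lines with finitely dependent inputs and independent additive noise. Examples show that neither the slack nor the hypothesis on the source can be dropped.**

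## I. INTRODUCTION

Set-membership filtering (SMF), introduced by Gollamudi, Nagaraj, Kapoor and Huang [1], asks for a filter whose error stays below a bound $\gamma$ on a whole model space of data. No true system is postulated, and the solutions form a feasibility set that typically has an interior. The SM-NLMS algorithm of [1] seeks this set by projecting onto each violated constraint. Its main attraction is that few samples cause an update. The "cessation of updates" proved in [1] is the convergence of the step sizes to zero, which leaves open whether the updates stop and how many there are.

Later work has mostly studied the size of the error. Steady-state behavior is analyzed in [2] and robustness in [3]. The same recursion was proposed in [4] for identification with an exactly known noise bound, where its mean square error is $O(n^{-2})$ under suitable assumptions [5]. For general random projections, Hermer, Luke and Sturm [6] prove almost sure convergence and note that it may take infinitely many steps. Renegar and Zhou [7] bound the time needed to satisfy most constraints up to a positive tolerance. Their bounds diverge as the tolerance vanishes, whereas an update is triggered by a violation of any size. Finite termination can be obtained by overshooting the constraint [8], which changes the algorithm. For batch solutions of fully supported convex programs with $N$ variables and $n$ random constraints, the mean violation probability is exactly $N/(n+1)$ [9]. We know of no limit law for the update instants of SM-NLMS with a vector parameter.

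For a scalar filter with constant input, the answer is elementary: an update requires a noise sample more extreme than all earlier ones, that is, a *record*. With several parameters, correcting one constraint can break others, and one expects the count to grow with the dimension. We show that, for a convex model space with a density bounded above and below and a slack error bound, the scalar answer is asymptotically exact in every dimension.

Section II describes the data model. Section III proves a general lower bound, the record law and its extension to delay lines, and ends with two examples.

## II. SET-MEMBERSHIP FILTERING WITH RANDOM DATA

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and regard $\mathbb F^N$ as a real Euclidean space with $\langle u,w\rangle=\operatorname{Re}u^Hw$. A source vector $s\in\mathbb F^D$ generates the input $x(s)=As\in\mathbb F^N$ and the desired output $d(s)=b^Ts$, where $A$ and $b$ are arbitrary. The filter error is $e(\theta,s)=d(s)-\theta^Tx(s)$.

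*Assumption 1:* The source takes values in a compact convex set $\Omega$ with nonempty interior. This set is balanced, meaning that $\lambda\Omega=\Omega$ for all $\lambda\in\mathbb F$ with $|\lambda|=1$. The density of $s$ on $\Omega$ lies between two positive constants.

The image of $\Omega$ is the model space. The assumption covers linear mixtures of centered uniform or truncated Gaussian signals, with colored inputs, noisy inputs or undermodeling. It excludes finite alphabets. The worst-case error and the feasibility set are

$$J(\theta)=\max_{s\in\Omega}|e(\theta,s)|=\max_{s\in\Omega}\operatorname{Re}e(\theta,s),\qquad \Theta=\{\theta:J(\theta)\le\gamma\}.$$

*Assumption 2:* The specification has slack: $\kappa=\gamma-J(\theta^\circ)>0$ for some $\theta^\circ$.

Given sources $s_1,s_2,\dots$, write $x_n=x(s_n)$ and $e_n=e(\theta_{n-1},s_n)$. The SM-NLMS recursion is

$$\theta_n=\theta_{n-1}+\alpha_n\frac{e_nx_n^*}{\|x_n\|^2},\qquad \alpha_n=\begin{cases}1-\gamma/|e_n|,&|e_n|>\gamma,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

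Thus $\theta_n=P_{s_n}\theta_{n-1}$, where $P_s$ projects onto the constraint set $\{\theta:|e(\theta,s)|\le\gamma\}$. We call $n$ an *update instant* if $\alpha_n>0$, and let $U_n$ count these instants up to time $n$. A feasible estimate never moves, so we take $\theta_0\notin\Theta$. The history up to time $n$ is denoted by $\mathcal F_n$.

Define

$$v(\theta,s)=\frac{|e(\theta,s)|-\gamma}{\|x(s)\|},\qquad G_\theta(t)=\Pr\{v(\theta,s)>t\},\qquad p(\theta)=G_\theta(0).$$

The function $v$ is 1-Lipschitz in $\theta$, and its positive part is the distance to the constraint set. The number $p(\theta)$ is the probability of an update at $\theta$. Finally, put

$$v_n=v(\theta_{n-1},s_n),\qquad \xi_n=G_{\theta_{n-1}}(v_n),\qquad M_n=\min\{p(\theta_0),\xi_1,\dots,\xi_n\}.$$

A *record time* is an $n$ with $\xi_n<\min_{m<n}\xi_m$. We use Rényi's theorem [10]: for an i.i.d. sequence with a continuous law, the events that $n$ is a record time are independent and have probabilities $1/n$.

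## III. UPDATE INSTANTS OF THE SM-NLMS ALGORITHM

The lower bound needs neither Assumption 1 nor Assumption 2. It holds for every rule that moves no farther than SM-NLMS would.

***Theorem 1:*** Let the data be i.i.d., with $x\ne0$ almost surely and with $v(\theta,s)$ atomless for each $\theta$. Let $(\theta_n)$ be any causal sequence of estimates such that $\|\theta_n-\theta_{n-1}\|\le\max(v_n,0)$. Then the $\xi_n$ are i.i.d. uniform on $(0,1)$, $p(\theta_n)\ge M_n$, and $v_n>0$ whenever $\xi_n<M_{n-1}$. In particular,

$$\Pr\{|e_n|>\gamma\}\ge\frac{1-(1-p(\theta_0))^n}{n}.$$

*Proof:* Given $\mathcal F_{n-1}$, the variable $v_n$ has the continuous tail function $G_{\theta_{n-1}}$. Hence $\xi_n$ is uniform and independent of $\mathcal F_{n-1}$.

If $v_n\le0$, the estimate does not move. If $v_n>0$, it moves by at most $v_n$. Every $s$ with $v(\theta_{n-1},s)>v_n$ then still has $v(\theta_n,s)>0$, so $p(\theta_n)\ge\xi_n$. Induction gives $p(\theta_n)\ge M_n$.

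If $\xi_n<M_{n-1}$, then $G_{\theta_{n-1}}(v_n)<G_{\theta_{n-1}}(0)$, so $v_n>0$. This event has probability $EM_{n-1}=\int_0^{p(\theta_0)}(1-t)^{n-1}dt$. ∎

Theorem 1 applies in the model of Section II. Indeed, $A\ne0$ because $J$ is not constant, and $v(\theta,\lambda s)$ is strictly increasing in $\lambda>0$. Since $p(\theta_0)>0$, the updates never stop and $\theta_n$ never enters $\Theta$. The main result says that SM-NLMS makes only finitely many updates beyond those forced by Theorem 1.

***Theorem 2:*** Let the sources be i.i.d., let Assumptions 1 and 2 hold, and let $\theta_0\notin\Theta$. Then the following hold almost surely for (1).

- a) The estimates converge to a boundary point of $\Theta$ with a unique supporting hyperplane.
- b) For all large $n$, time $n$ is an update instant if and only if it is a record time of $(\xi_n)$.
- c) $p(\theta_n)/M_n\to1$.

Consequently, $np(\theta_n)$ converges in law to a unit exponential, and for each $\lambda>1$,

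$$\frac{U_n}{\ln n}\to1\ \text{a.s.},\qquad \frac{U_n-\ln n}{\sqrt{\ln n}}\Rightarrow\mathcal N(0,1),\qquad U_{\lfloor\lambda n\rfloor}-U_n\Rightarrow\text{Poisson}(\ln\lambda).\tag{2}$$

The proof rests on five lemmas. They show that the possible update directions concentrate quickly enough for the filter to behave like a scalar one.

*Notation.* Put $h(\theta)=\operatorname{dist}(\theta,\Theta)$. The projection inequality gives, for $y\in\Theta$,

$$\|\theta_n-y\|^2\le\|\theta_{n-1}-y\|^2-\|\theta_n-\theta_{n-1}\|^2.\tag{3}$$

Hence $h(\theta_n)$ is nonincreasing, and

$$\|\theta_m-\theta_n\|\le2h(\theta_n),\qquad m\ge n.\tag{4}$$

All estimates lie in the closed ball $\mathcal B$ with center $\theta^\circ$ and radius $R=\|\theta_0-\theta^\circ\|$. The positive constants $c,C$ below depend only on the model and on $\mathcal B$.

Let $X=\max_\Omega\|x(s)\|$. Comparing $e(\theta,s)$ with $e(\theta^\circ,s)$ shows that

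$$\kappa/R\le\|x(s)\|\le X\quad\text{if }\theta\in\mathcal B,\ s\in\Omega,\ |e(\theta,s)|\ge\gamma.\tag{5}$$

For $\theta\in\mathcal B\setminus\Theta$, let $\Delta(\theta)=J(\theta)-\gamma$, and let $\Lambda(\theta)=\max_s v(\theta,s)$ be the longest possible step. Then

$$\Delta/X\le\Lambda\le h\le R\Delta/\kappa.\tag{6}$$

The last inequality holds because $\theta+\frac{\Delta}{\Delta+\kappa}(\theta^\circ-\theta)$ is feasible, by convexity of $J$.

Put $a(s)=x(s)^*/\|x(s)\|$ and $\psi(\theta,s)=(\operatorname{Re}e(\theta,s)-\gamma)/\|x(s)\|$, so that

$$\psi(\theta+z,s)=\psi(\theta,s)-\langle a(s),z\rangle.\tag{7}$$

Define the *cap*, its real section and its *spread* by

$$\Gamma(\theta)=\{s\in\Omega:\operatorname{Re}e(\theta,s)>\gamma\},\qquad \Gamma_0(\theta)=\{s\in\Gamma(\theta):e(\theta,s)\in\mathbb R\},\qquad \varepsilon(\theta)=\operatorname{diam}a(\Gamma(\theta)).$$

Both sets are convex. Multiplying $s$ by a unimodular scalar does not change $P_s$, so every violating source can be *rotated* into $\Gamma_0(\theta)$. The update is then $\theta\mapsto\theta+\ell a$, with length $\ell=v(\theta,s)=\psi(\theta,s)$ and direction $a=a(s)$. Rotation also shows that $\Lambda(\theta)=\max_s\psi(\theta,s)$.

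Let $\tau_k$ be the $k$th update instant, with $\tau_0=0$, and put $\vartheta_k=\theta_{\tau_k}$.

***Lemma 1:*** For each $\delta\in(0,1)$ there is $c_\delta\in(0,1)$ with the following property. If $\theta\in\mathcal B\setminus\Theta$ and $s_0\in\Gamma_0(\theta)$, then with probability at least $c_\delta$ the next update from $\theta$ satisfies

$$\|a-a(s_0)\|\le\delta\varepsilon(\theta),\qquad |\ell-v(\theta,s_0)|\le\delta\Lambda(\theta),\qquad \ell\ge c_\delta\Lambda(\theta).$$

*Proof:* The rotated source has a density on $\Gamma_0(\theta)$ whose largest and smallest values have ratio at most $C$. This is immediate for real data. For complex data, polar coordinates in $e$ contribute the factor $e(\theta,s)$, which lies in $(\gamma,\gamma+XR]$.

Choose $s_*\in\Omega$ with $e(\theta,s_*)=J(\theta)$, and let $0<t<1/2$. The set

$$(1-2t)s_0+ts_*+t\,\Gamma_0(\theta)$$

lies in $\Gamma_0(\theta)$ and has conditional probability at least $ct^{2D}$. Each of its points has the form $s=(1-2t)s_0+2ts'$ with $s'\in\Gamma_0(\theta)$. Therefore

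$$x(s)^*=m\,a(s_0)+2t\|x(s')\|\,\big(a(s')-a(s_0)\big)$$

with $m\ge\kappa/R$, and so $\|a(s)-a(s_0)\|\le Ct\varepsilon(\theta)$.

Also, $e(\theta,s)-\gamma$ is at least $t\Delta$ and differs from $e(\theta,s_0)-\gamma$ by at most $2t\Delta$. The norms of the two inputs differ by at most $4tX$. By (5) and (6), $|\ell-v(\theta,s_0)|\le Ct\Lambda$ and $\ell\ge ct\Lambda$. Take $t$ small. ∎

Lemma 1, (3) and (6) imply

$$E\big[h(\vartheta_{k+1})\mid\mathcal F_{\tau_k}\big]\le(1-c)\,h(\vartheta_k).\tag{8}$$

Thus reducing $\Lambda$ by a factor $\rho\ge2$ takes at most $C\ln\rho$ updates on average. By (4), $\theta_n$ converges almost surely to a limit $\theta_\infty$ with $J(\theta_\infty)=\gamma$.

***Lemma 2:*** For $\theta\in\mathcal B\setminus\Theta$, $t>0$ and $0\le\eta\le1/2$,

$$G_\theta((1-\eta)t)-G_\theta(t)\le C\eta\,p(\theta).$$

*Proof:* Write $s=\lambda\omega$ with $\omega\in\partial\Omega$ and $0<\lambda\le1$. Then

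$$v(\theta,s)=\big(|e(\theta,\omega)|-\gamma/\lambda\big)/\|x(\omega)\|,$$

and a violation requires $\lambda\ge\gamma/(\gamma+XR)$. Given $\omega$ and a violation, $v$ therefore has a density on some interval $(0,v_\omega]$ with extreme values in ratio at most $C$. This density is at most $C/v_\omega$. The interval $((1-\eta)t,t]$ meets $(0,v_\omega]$ only if $t\le2v_\omega$, so its conditional probability is at most $2C\eta$. Average over $\omega$. ∎

The next lemma exploits mutually acute normals, as is classical for the relaxation method [11].

***Lemma 3:*** Let $\theta\in\mathcal B\setminus\Theta$ with $\varepsilon(\theta)\le1$, and let $\theta'=\theta+\ell a\notin\Theta$ result from an update. Then

$$\Gamma(\theta')\subset\Gamma(\theta),\qquad \Lambda(\theta')\le\Lambda(\theta)-\ell/2,\qquad p(\theta')\le G_\theta(\ell)+C\varepsilon(\theta)^2p(\theta).$$

*Proof:* For all $s$ in the closure of $\Gamma(\theta)$,

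$$\langle a,a(s)\rangle\ge1-\varepsilon(\theta)^2/2\ge1/2.\tag{9}$$

Let $s'\in\Gamma_0(\theta)$ cause the update, so that $e(\theta',s')=\gamma$. Suppose that $s\in\Gamma(\theta')\setminus\Gamma(\theta)$. The segment from $s'$ to $s$ contains a point $s''\ne s'$ in the closure of $\Gamma(\theta)$ with $\psi(\theta,s'')=0$. Linearity in the source gives $\psi(\theta',s'')>0$, whereas (7) and (9) give $\psi(\theta',s'')<0$. This proves the inclusion, and the bound on $\Lambda$ follows from (7) and (9).

Now rotate any source violated at $\theta'$ into $\Gamma_0(\theta')\subset\Gamma(\theta)$. It satisfies

$$v(\theta,s)\ge\psi(\theta,s)>\ell\langle a,a(s)\rangle\ge\big(1-\varepsilon(\theta)^2/2\big)\ell.$$

Hence $p(\theta')\le G_\theta\big((1-\varepsilon(\theta)^2/2)\ell\big)$, and Lemma 2 applies. ∎

We next show that no corner of $\Theta$ can trap the filter. The idea is that many short projections can turn a vector with little loss of length. This device is familiar from the theory of products of projections; see, e.g., [12]. For $y\in\Theta\cap\mathcal B$, let $F(y)=\{s\in\Omega:e(y,s)=\gamma\}$.

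***Lemma 4:*** Almost surely, $a(F(\theta_\infty))$ is a single point and $\varepsilon(\theta_n)\to0$.

*Proof:* For each closed ball $O\subset\mathbb F^N$ with rational center and radius, define the closed set

$$Z_O=\{y\in\Theta\cap\mathcal B:a(F(y))\cap O\ne\emptyset\}.$$

Let $u_O(\theta)$ be the probability that the filter started at $\theta$ converges to a point of $Z_O$. By the Markov property and Lévy's zero-one law, almost surely

$$u_O(\theta_n)\to\mathbf 1\{\theta_\infty\in Z_O\}\quad\text{for every }O.\tag{10}$$

Fix a path on which (10) holds, put $y=\theta_\infty$, and suppose that $a(F(y))$ has more than one point.

*Step 1: The corner.* Let $K$ be the closed convex cone generated by $\{x(s)^*:s\in F(y)\}$. Its unit vectors form the set $a(F(y))$. With $y^\circ=\theta^\circ-y$, each such vector satisfies

$$\langle a,y^\circ\rangle\ge\kappa/X.\tag{11}$$

So the real span $S$ of $K$ has dimension at least two. Let $\Pi$ project orthogonally onto $S$, and put

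$$T=\{z:\langle a,z\rangle\ge0\text{ for all }a\in K\}.$$

Choose $O$ so that it contains a unit vector of $K$ and $O\cap S$ lies in the relative interior of $K$. Then $y\in Z_O$.

Put $r_n=\|\theta_n-y\|$, and pass to a subsequence along which $(\theta_n-y)/r_n\to z$. The directional derivative of a maximum of affine functions is given by

$$\lim_{r\downarrow0}\frac{J(y+rw)-\gamma}{r}=\max_{s\in F(y)}\big(-\|x(s)\|\langle a(s),w\rangle\big).\tag{12}$$

By (4) and (6), $\Delta(\theta_n)\ge cr_n$. Since $J$ is Lipschitz, (12) shows that $z\notin T$.

*Step 2: A way out.* For a unit vector $a\in K$, let $Q_aw=w+\max(0,-\langle a,w\rangle)a$. We claim that finite products of these projections bring $z$ arbitrarily close to some $z_*\in T$ with $\Pi z_*\ne0$.

Since $\dim S\ge2$, there is a unit $a_1\in K$, not parallel to $\Pi z$, with $\langle a_1,z\rangle<0$. The point $z_1=Q_{a_1}z$ has $\Pi z_1\ne0$. Let $W$ be the closure of the set of images of $z_1$ under finite products of the $Q_a$. It is compact and invariant under each $Q_a$. Each of its points is orthogonal to a unit vector of $K$, because an image is orthogonal to the last direction that moved it.

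Choose $t>0$ so small that

$$\Phi(w)=\|\Pi w\|^2+t\langle y^\circ,\Pi w\rangle$$

is positive at $z_1$, and let $z_*$ maximize $\Phi$ on $W$. Then $\Pi z_*\ne0$.

Suppose that $z_*\notin T$. Then $K$ contains both a unit vector orthogonal to $z_*$ and one having negative inner product with it. By convexity, it contains unit vectors $a$ with $\langle a,z_*\rangle=-\lambda$ for arbitrarily small $\lambda>0$. For these, (11) gives

$$\Phi(Q_az_*)-\Phi(z_*)\ge-\lambda^2+t\lambda\kappa/X>0,$$

a contradiction. This proves the claim.

*Step 3: The exit is far from $Z_O$.* There is $\eta>0$ such that, for all small $r$, no point of $Z_O$ lies within $\eta r$ of $y+rz_*$.

Otherwise there are $\rho_j\downarrow0$, $w_j\to z_*$ and $s^{(j)}\in F(y+\rho_jw_j)$ with $a(s^{(j)})\in O$. Feasibility of $y$ and (7) give $\langle a(s^{(j)}),w_j\rangle\le0$. A limit point $s$ then belongs to $F(y)$, with $a(s)\in O\cap S$ and $\langle a(s),z_*\rangle\le0$. But $\langle\cdot,z_*\rangle$ is nonnegative on $K$ and not identically zero on $S$. It is therefore positive on the relative interior of $K$, a contradiction.

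*Step 4: The filter can take the exit.* Fix a small $\sigma>0$. By Step 2, there are $f_1,\dots,f_m\in F(y)$ such that $Q_{a(f_m)}\cdots Q_{a(f_1)}z$ is within $\sigma$ of $z_*$. For $f\in F(y)$, expanding (1) gives

$$P_f(y+rw)=y+rQ_{a(f)}w+o(r),$$

uniformly for bounded $w$. So, for large $n$ in the subsequence, $P_{f_m}\cdots P_{f_1}\theta_n$ is within $2\sigma r_n$ of $y+r_nz_*$.

Start a new filter at $\theta_n$ and treat $f_1,\dots,f_m$ in turn. If the current estimate satisfies the constraint $f_i$, skip it. Otherwise, rotate $f_i$ into the real section of the current cap and require the next update to satisfy Lemma 1 for it, with $\delta=\sigma/(3m)$. That update lands within $3\delta\Lambda\le3\delta r_n$ of the projection onto the constraint $f_i$.

Projections are nonexpansive. Hence, with probability at least $c_\delta^m$, the filter reaches a point $\theta'$ within $3\sigma r_n$ of $y+r_nz_*$. Since $z_*\in T$, (12) gives $\Delta(\theta')\le3X\sigma r_n+o(r_n)$. By (4) and (6), the limit of this filter is then within $C\sigma r_n$ of $y+r_nz_*$.

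Choose $\sigma$ with $C\sigma<\eta$. Step 3 yields $u_O(\theta_n)\le1-c_\delta^m$ for all large $n$ in the subsequence, which contradicts (10).

Thus $a(F(\theta_\infty))$ is a single point. Every limit point of sources chosen from the caps $\Gamma(\theta_n)$ lies in $F(\theta_\infty)$. By compactness and (5), $\varepsilon(\theta_n)\to0$. ∎

An exact coincidence with records requires a rate, although $\partial\Theta$ need not have any quantitative smoothness.

***Lemma 5:*** If the filter starts at $\theta\in\mathcal B\setminus\Theta$ with $\varepsilon(\theta)\le1$, then $E\sum_{k\ge0}\varepsilon(\vartheta_k)\le C$.

*Proof:* By Lemma 3, the caps are nested, $\Lambda$ decreases, and the total length of all steps after any given state is at most $2\Lambda$.

It suffices to prove that, if $\varepsilon(\theta)\le\epsilon\le1$, the spread falls to $\epsilon/2$ or less within $C\ln(2/\epsilon)$ updates on average. The sum in the lemma is then at most $C\sum_{j\ge0}(j+1)2^{-j}$.

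Cover the closure of $\Gamma(\theta)$ by at most $C$ compact subsets, each with an image under $a$ of diameter at most $\epsilon/20$. Consider two such pieces $B,B'$ that contain sources whose directions are more than $\epsilon/2$ apart. Call the pair *separated* once the current cap misses one of them. Separation is permanent, and the spread is at most $\epsilon/2$ when all such pairs are separated. So it is enough to bound the mean separation time of one pair.

Define

$$g(y)=\max_{s\in B}\psi(y,s)-\max_{s\in B'}\psi(y,s).$$

Before separation both maxima lie in $(0,\Lambda(y)]$, so

$$|g(y)|<\Lambda(y).\tag{13}$$

By (7), an update $\ell a$ changes $g$ by an amount between the extreme values of

$$\tfrac{\ell}{2}\big(\|a-a(s)\|^2-\|a-a(s')\|^2\big),\qquad s\in B,\ s'\in B'.$$

The change is thus at most $\ell\epsilon^2/2$ in magnitude. If $a$ is within $\epsilon/20$ of $a(B')$, then $\|a-a(s')\|\le\epsilon/10$ and $\|a-a(s)\|\ge7\epsilon/20$. In that case $g$ increases by at least $\ell\epsilon^2/20$.

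First wait until $\Lambda\le\gamma\epsilon^2/(3200X)$. By (8), this takes at most $C\ln(2/\epsilon)$ updates on average. Rotating a source from $\Gamma$ into $\Gamma_0$ changes its direction by at most $\sqrt{2\Delta/\gamma}$, which from now on is at most $\epsilon/40$.

Put $c_1=c_{1/40}$. Call an update *good* if its direction is within $\epsilon/20$ of $a(B')$ and $\ell\ge c_1\Lambda$. Before separation, Lemma 1 shows that each update is good with conditional probability at least $c_1$. Fix $m$ with $(1-c_1/2)^m\le c_1/40$.

Begin a *trial* at the current state $y$, and put $\Lambda_0=\Lambda(y)$. Exchanging the two pieces if necessary, assume $g(y)\ge0$. The trial succeeds at separation or after $m$ consecutive good updates. Otherwise it fails at the first update that is not good, and a new trial begins. Each trial succeeds with probability at least $c_1^m$, so the trials use at most $m/c_1^m$ updates on average.

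After $m$ consecutive good updates,

$$g\ge c_1\Lambda_0\epsilon^2/20,\qquad \Lambda\le c_1\Lambda_0/40.$$

All later steps together change $g$ by at most $\epsilon^2\Lambda$. Hence $g\ge c_1\Lambda_0\epsilon^2/40$ forever. By (13), the pair is separated once $\Lambda$ falls below this value. By (8), that takes at most $C\ln(2/\epsilon)$ further updates on average. ∎

*Proof of Theorem 2:* By Assumption 2, the normal cone of $\Theta$ at $\theta_\infty$ is generated by $-a(F(\theta_\infty))$. So a) follows from Lemma 4.

Put $p_k=p(\vartheta_k)$, $\varepsilon_k=\varepsilon(\vartheta_k)$ and $\zeta_k=\xi_{\tau_k}$. Almost surely, $n$ is an update instant exactly when $\xi_n<p(\theta_{n-1})$. Given $\mathcal F_{\tau_{k-1}}$, the variable $\zeta_k$ is therefore uniform on $(0,p_{k-1})$.

Let $k_0$ be the first $k$ with $\varepsilon_k\le1$, which is finite by Lemma 4. For $k>k_0$, the proof of Theorem 1 and Lemma 3 give

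$$\zeta_k\le p_k\le\zeta_k+C\varepsilon_{k-1}^2p_{k-1}.$$

Using $\min(1,t)\le\sqrt t$, we obtain

$$q_k:=\Pr\{\zeta_{k+1}\ge\zeta_k\mid\mathcal F_{\tau_k}\}=1-\frac{\zeta_k}{p_k}\le C\varepsilon_{k-1}\sqrt{\frac{p_{k-1}}{\zeta_k}}.$$

The square root has conditional mean 2 given $\mathcal F_{\tau_{k-1}}$. Lemma 5 now yields $E\sum_{k>k_0}q_k<\infty$. Hence $\zeta_k/p_k\to1$, and the conditional Borel–Cantelli lemma shows that $\zeta_k$ is eventually strictly decreasing.

By Theorem 1, $M_n$ changes only at update instants, so $M_{\tau_k}=\min\{p_0,\zeta_1,\dots,\zeta_k\}$. Since $M_n\to0$, the eventually decreasing sequence $\zeta_k$ tends to zero. For all large $k$ it follows that $\zeta_k=M_{\tau_k}<M_{\tau_k-1}$. Together with Theorem 1, this proves b) and c).

Finally, $nM_n$ converges in law to a unit exponential. Statement (2) follows from Rényi's theorem and the classical limit theorems for independent Bernoulli variables. ∎

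For example, the probability of no update between times $n$ and $2n$ tends to $1/2$. Independent filters of this kind request a shared update processor simultaneously only finitely often, because $\sum n^{-2}<\infty$. By Theorem 1, no rule with the same limit on its step length violates the specification less often to leading order, even with unlimited memory.

Successive inputs of a transversal filter overlap, so they are not independent. The next theorem allows this. It covers a tapped delay line fed by FIR-filtered i.i.d. uniform or truncated Gaussian samples, with independent noise of the same kind.

***Theorem 3:*** Let $s_n=(u_n,\nu_n)$ have a common law satisfying Assumptions 1 and 2, with $\Omega=\Omega'\times\{|\nu|\le\beta\}$, $x_n=A'u_n$ and $d_n=b'^Tu_n+\nu_n$. Suppose that $\nu_n$ is independent of $\mathcal F_{n-1}$, and that $s_n$ is independent of $\mathcal F_{n-L}$ for a fixed $L$. Let $\theta_0\notin\Theta$. Then, as $m\to\infty$, the total variation distance between the entire sequence $(\mathbf 1\{\alpha_n>0\})_{n>m}$ and independent Bernoulli$(1/n)$ variables tends to zero. In particular, (2) holds.

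*Proof:* Almost surely each $s_n$ is interior to $\Omega$. After an update, $(1+t)s_n$ is then a violated source for small $t>0$, so $\theta_n\notin\Theta$.

By (3), the steps tend to zero. Hence the bounded variables $\max(v(\theta_{n-L},s_n),0)$ tend to zero. Their means are $E\phi(\theta_{n-L})$, where $\phi(\theta)=E\max(v(\theta,s),0)$ is continuous on $\mathcal B$ and positive outside $\Theta$. It follows that $Eh(\theta_n)\to0$.

Condition on the history up to a stopping time $\tau$, and put $\theta=\theta_\tau$ and $p=p(\theta)$. Let $V$ be the set of sources violated at $\theta$, and let $\mu_V$ be the source law restricted to $V$. Membership in $V$ requires $|\nu|>\beta-\Delta(\theta)$. Thus $p\le Ch(\theta)$, and for $t\ge1$,

$$\Pr\{s_{\tau+t}\in V\mid\mathcal F_{\tau+t-1}\}\le Ch(\theta).\tag{14}$$

Let $Y$ be the waiting time until the next update, and define

$$\pi_t=\Pr\{Y=t,\ s_{\tau+t}\in\cdot\,\},\qquad \tilde\pi_t=\Pr\{Y\ge t\}\,\mu_V.$$

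For $t<L$, both measures have mass at most $Ch(\theta)$. For $t\ge L$, independence shows that both are dominated by $\Pr\{Y>t-L\}\mu_V$. By (14), each falls short of it by a mass of at most $Ch(\theta)\Pr\{t-L<Y<t\}$. Summing, with constants now depending on $L$, gives

$$\sum_t\|\pi_t-\tilde\pi_t\|\le Ch(\theta).$$

Moreover, $\Pr\{Y\ge t+1\}=(1-p)\Pr\{Y\ge t\}+\chi_t$ with $|\chi_t|\le\|\pi_t-\tilde\pi_t\|$. Solving this recursion yields

$$\sum_t\big\|\tilde\pi_t-(1-p)^{t-1}\mu_V\big\|\le\sum_t|\chi_t|\le Ch(\theta).$$

So the joint law of the waiting time and the updating source is within $Ch(\theta)$ of its i.i.d. counterpart.

From time $n$ on, couple the filter, one update at a time, with an i.i.d.-driven filter started at $\theta_n$. By (8), the probability that they ever disagree is at most $CEh(\theta_n)$. By Theorem 2, the update instants of the second filter eventually equal the record times of a uniform sequence $\xi_{n+1},\xi_{n+2},\dots$. Prefixing $n$ independent uniforms changes only finitely many of these times. The upper limit of the distance in the theorem is therefore at most $CEh(\theta_n)$, and we let $n\to\infty$. ∎

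Two examples show what happens without the assumptions. In both, the data are real and i.i.d., and $d=\theta_*^Tx+\nu$ with $\nu$ independent of $x$ and uniform on $[-\beta,\beta]$.

*Example 1 (no slack):* Let $x$ be uniform on the unit ball of $\mathbb R^N$, $N\ge2$. Take $\gamma=\beta$ and $0<\|\theta_0-\theta_*\|\le\gamma$. Given $x$, an update has probability $|(\theta-\theta_*)^Tx|/(2\gamma)$, so $p(\theta)$ is proportional to $\|\theta-\theta_*\|$.

An update multiplies the error component along $x$ by a uniform variable $V\in(0,1)$. The squared cosine $Y$ between $x$ and $\theta-\theta_*$ at an update is independent of $V$ and has the Beta$(1,\frac{N-1}2)$ law. Thus $-\ln p_k$ is a random walk with drift

$$\rho_N=-\tfrac12E\ln(1-Y+YV^2)\le E[Y]\,E[-\ln V]=\frac2{N+1},$$

where the inequality is concavity of the logarithm. The waiting times are conditionally geometric, so the Borel–Cantelli lemma gives $k^{-2}\le p_k(\tau_{k+1}-\tau_k)\le k^2$ eventually. As for chain records [13], it follows that $k^{-1}\ln\tau_k\to\rho_N$. Therefore

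$$U_n/\ln n\to1/\rho_N\ge(N+1)/2\quad\text{a.s.}$$

For every $\gamma>\beta$ and every infeasible start, Theorem 2 gives the limit 1 instead. The constant is thus discontinuous at $\gamma=\beta$, the tuning used in the simulations of [1].

*Example 2 (nonconvex model space):* Let $x$ be uniform on the $N$ coordinate vectors, let $\gamma>\beta$, and let every coordinate of $\theta_*-\theta_0$ exceed $\gamma-\beta$. An update sets the selected coordinate of $\theta_*-\theta$ to $\gamma-\nu$. That coordinate is next updated when it receives a larger noise sample. Each coordinate therefore follows its own record process. The estimate converges to a corner of $\Theta$, and $U_n/\ln n\to N$ almost surely.

## IV. CONCLUSION

Under Assumptions 1 and 2, with i.i.d. data and an infeasible start, SM-NLMS never stops updating, and its updates eventually coincide with the records of an i.i.d. sequence. The resulting $\ln n$ law contains no parameter of the filter or of the data, and it persists for the delay lines of Theorem 3. The results are asymptotic. We have not bounded the time at which the record regime begins, which may depend strongly on the filter length and the slack. Finite-alphabet inputs are not covered, and Example 2 shows that they can obey a different law.
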